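\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\hspace*{.2cm}}

\title{Random-Order Best Responses Converge at a Size-Independent Rate\\ in Competitive Shared Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fixed budget resource allocation game, users with linear utilities divide their budgets among machines, and each machine is shared in proportion to the bids. Feldman, Lai and Zhang observed in simulations that repeated best responses settle within a few rounds, however many users there are. We prove a theorem of this kind for users who move in uniformly random order and machines with positive reserve prices. Suppose that at some equilibrium no user holds more than $1/8$ of a machine and each reserve is at least $1/64$ of the price. Then the equilibrium is unique, and from any initial bids the expected money-weighted error in prices and utilities after $t$ rounds is at most $Ce^{-t/32}$, where $C$ is an absolute constant. As the largest share $\eta$ tends to zero, the reserves may be doubly exponentially small in $1/\eta$. Large instances of both random preference models of Feldman et al.\ have vanishing shares with high probability, when the numbers of users and machines are polynomially related. Under finite parallelism the bound holds up to an additive term that shrinks as the number of competitors per machine grows. The order of moves matters: with $m$ users, a fixed order can need $\Omega(m^2)$ rounds to reach an accuracy that random order reaches in $O(\log m)$.
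\end{abstract}

\section{Introduction}

A shared cluster can be run as a market without a central allocator. Each user receives a budget and spreads it over the machines, and each machine serves its bidders in proportion to their bids. Nobody has to reveal his preferences, and a machine publishes only one number, the total bid on it.

The efficiency and fairness of this scheme are usually analyzed at a Nash equilibrium. But the users have to find the equilibrium themselves, and they have to do so before the workload changes. Feldman, Lai and Zhang~\cite{flz}, who formulated the scheme as the \emph{fixed budget} game, tested the most direct method: each user repeatedly replaces his bids by a best response. With unlimited parallelism, utilities settled within five iterations for every number of users they tried. With limited parallelism the bids sometimes failed to settle, yet efficiency became high within a few iterations.

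To our knowledge these observations have not been explained. The game is not a potential game and can have several equilibria~\cite{flz}. Even infinitesimal steps toward best responses can fail to converge~\cite{ghosh}. A full best response is far from infinitesimal: it can move a user's entire budget, or cut the price of a machine almost to zero. The known convergence theorems concern other utilities, continuous time, or users who do not anticipate prices (see Section~\ref{sec:related}).

We analyze full best responses, made one at a time in uniformly random order, with a positive reserve price on each machine. We obtain the following results.

\medskip
{$\bullet$ \bf Best responses converge at a universal rate in competitive markets.}
We call a machine \emph{competitive} if, at equilibrium, each user's share of it is small and its reserve is not extremely small. Shares of at most $1/8$ and a reserve of $1/64$ of the price suffice. If all machines are competitive, then from any start the expected money-weighted error in prices and utilities falls below $\zeta$ within $O(\log(1/\zeta))$ rounds. The bound does not depend on the numbers of users and machines, the weights, or the budgets. In an arbitrary game the same bound holds up to an additive term that measures the value of the non-competitive machines (Theorem~\ref{thm:main}).

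\medskip
{$\bullet$ \bf Finite parallelism costs little when there are many competitors per machine.}
Let $m$ users with equal budgets each bid on at most $k$ of $n$ machines, and let $\delta=mk/n$ be the competition ratio of~\cite{flz}. Then the bound grows by $O(\delta^{-1/2})$, times a factor that is at most logarithmic in the ratio of price to reserve. The restricted game need not have an equilibrium, and users may run the local search heuristic of~\cite{flz} in place of an exact best response (Theorem~\ref{thm:finite}).

\medskip
{$\bullet$ \bf Neither the random order nor the condition on reserves can be dropped.}
Already with two machines and identical users, a fixed order can need $\Omega(m^2)$ rounds where random order needs $O(\log m)$. The same market shows that our doubly exponential bound on the reserves has the right form (Theorem~\ref{thm:lower}).

\medskip
{$\bullet$ \bf Large random markets are competitive.}
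This holds with high probability in both the uniform and the correlated preference model of~\cite{flz}, for polynomially related $m$ and $n$, even with exponentially small reserves. In the uniform model with small reserves, the equilibrium is also asymptotically efficient and fair (Theorem~\ref{thm:random}).

\medskip
Section~\ref{sec:model} defines the game and the dynamics. Section~\ref{sec:conv} contains the convergence results and Section~\ref{sec:random} treats random preferences. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions. The longer proofs are in the appendices.

\section{The model}\label{sec:model}

\head{Price-Anticipating Resource Allocation.}
There are $m$ users and $n$ machines. User $i$ has a budget $X_i>0$ and weights $w_{ij}\ge0$, not all zero. He places bids $x_{ij}\geq0$ with $\sum_jx_{ij}=X_i$. Machine $j$ has a \emph{reserve} $\e_j>0$, which can be viewed as a fixed bid by its owner. The price of machine $j$ and the utility of user $i$ are
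\[
Y_j=\e_j+\sum_ix_{ij},\qquad U_i(x)=\sum_jw_{ij}\frac{x_{ij}}{Y_j}.
\]
We write $y_{ij}=Y_j-x_{ij}$. The total price $P=\sum_jY_j$ does not depend on the bids. Some convention like the reserve is necessary, because a best response need not exist when nobody else bids on a machine. The same device is used in the existence proof of~\cite{flz}.

\head{Best Response and Nash Equilibrium.}
The marginal utility of user $i$ on machine $j$ is $w_{ij}y_{ij}/Y_j^2$. His best response is the unique bid vector that puts money only where this quantity is largest. A Nash equilibrium exists by Rosen's theorem~\cite{rosen}. Fix one, $x^*$, with prices $p_j$, shares $\rho_{ij}=x_{ij}^*/p_j$ and utilities $U_i^*$. If $\lambda_i>0$ is the largest marginal utility of user $i$ at $x^*$, then
\begin{equation}\label{eq:kkt}
\frac{w_{ij}(1-\rho_{ij})}{p_j}=(1-\sigma_{ij})\lambda_i,
\qquad\text{where } 0\le\sigma_{ij}\le1\text{ and }\sigma_{ij}\rho_{ij}=0 .
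\end{equation}

\head{Dynamics.}
In each \emph{step}, one user is chosen uniformly and independently at random, and replaces his bids by his best response. A \emph{round} is $m$ steps, and $x(t)$ denotes the bids after $t$ rounds. This order of moves arises without coordination if users wake up on independent Poisson clocks of equal rate.

\head{Competitiveness.}
Let $\eta_j=\max_i\rho_{ij}$ and $\Lambda_j=\log_2\log_2(4p_j/\e_j)\ge1$. Machine $j$ is \emph{competitive} (at $x^*$) if
\[
\text{(a)}\quad \eta_j\le\tfrac18\ \text{ and }\ \e_j\ge\eta_j^2\,p_j,
\qquad\text{or}\qquad
\text{(b)}\quad \eta_j\Lambda_j\le10^{-4}.
\]
Condition (a) has moderate constants, and condition (b) allows negligible reserves. We measure the remaining machines by
\[
\chi=\frac1P\sum_{j\text{ not competitive}}\frac{p_j}{1-\eta_j}.
\]

Small shares make the equilibrium efficient and fair, by a standard argument. Let $\eta=\max_j\eta_j$. From~\eqref{eq:kkt}, $w_{ij}\le\lambda_ip_j/(1-\eta)$ and $U_i^*\ge\lambda_iX_i$. So a bundle that costs $Z$ at prices $p$ is worth at most $U_i^*Z/((1-\eta)X_i)$ to user $i$. With equal budgets, nobody envies another user by more than a factor $1/(1-\eta)$. Also, no allocation raises all utilities by more than a factor $P/((1-\eta)\sum_iX_i)$.

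\head{Convergence Criterion.}
We average the relative errors of prices and utilities, weighting both by money:
\[
\err(x)=\frac1P\sum_j|Y_j-p_j|+\frac1P\sum_iX_i\left|\frac{U_i(x)}{U_i^*}-1\right| .
\]

\section{Convergence}\label{sec:conv}

\subsection{Infinite Parallelism Model}

We first explain why a rate independent of size is possible. Against a competing total $y$, the reciprocal of the marginal utility of a bid $x$ is proportional to
\[
\frac{(y+x)^2}{y}=y+2x+\frac{x^2}{y}.
\]
When shares are small, the last term is minor. The coefficient $2$ comes from price anticipation; a price taker would see $y+x$. The extra $x$ pulls each individual bid, and not only the total, toward its equilibrium value. Accordingly, on a machine with $p_j=1$ we use the potential $(\sum_id_i)^2+2\sum_id_i^2$, where $d_i=x_{ij}-x^*_{ij}$.

Split a user's move into two fictitious halves. He first resets his bids to their equilibrium values, and then goes from there to his best response. A single reset may raise the potential, but on average over the users a reset lowers it by a fraction of order $1/m$. The optimality conditions show that the second half gives back only part of this gain. The estimate does not involve the weights.

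Far from equilibrium this argument fails in two ways. A user may place a huge bid on a cheap machine, so the potential must grow only linearly at large distances. Also, a price may collapse. Users then capture the machine with tiny bids and send their money elsewhere, which disturbs the rest of the market. However, each such capture roughly takes the square root of the normalized price. A term of order $\eta_j\log\log(p_j/Y_j)$ in the potential pays for the disturbance. Appendix~\ref{app:main} carries out this plan and proves the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every game, every equilibrium $x^*$, all initial bids and all $t\ge0$,
\[
\E\,\err(x(t))\le C\left(e^{-t/32}+\sqrt\chi+\chi\right).
\]
If all machines are competitive, so that $\chi=0$, then $x^*$ is the only equilibrium, the bids converge to it almost surely, and
\[
\E\sum_{i,j}|x_{ij}(t)-x_{ij}^*|\le C\sqrt m\,P\,e^{-t/32}.
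\]
\end{theorem}

Faster than exponential decay is impossible, since a user has not yet moved after $t$ rounds with probability about $e^{-t}$. Because the initial bids are arbitrary, the bound applies afresh whenever the users' preferences change.

Suppose all machines are competitive, budgets are $1$, and the reserves total at most $m$. Then $O(\log(m/\zeta))$ rounds bring the entire bid matrix within expected $\ell_1$ distance $\zeta$ of $x^*$. A best response takes $O(n\log n)$ arithmetic operations and square roots~\cite{flz}. So the selfish users carry out a high-accuracy algorithm with $O(mn\log n\log(m/\zeta))$ operations, which is nearly linear in the size of the weight matrix.

\subsection{Finite Parallelism Model}

Now let user $i$ bid on at most $k_i\le n$ machines. A \emph{local response} consists of a set $A$ of $k_i$ machines and optimal bids on $A$, such that exchanging one machine of $A$ for one outside $A$ and re-optimizing does not increase the utility. An exact best response is a local response, and so is the output of the heuristic of~\cite{flz}.

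We do not ask the bids to settle. We compare them with an equilibrium $x^*$ of the \emph{unrestricted} game, and define $\err$ and $\chi$ with respect to $x^*$. The loss is governed by
\[
b=\max_i\frac{X_i}{k_i},\qquad \xi=\frac bP\sum_j\left(1+\ln\frac{P}{n\e_j}\right).
\]
With unit budgets, a common bound $k$ and a common reserve $\e$, we have $\xi\le(1+\ln(\bar p/\e))/\delta$, where $\bar p=P/n$ is the average price and $\delta=mk/n$.

\begin{theorem}\label{thm:finite}
Suppose that in each step the chosen user makes an arbitrary local response. There is an absolute constant $C$ such that for every game, all parallelism bounds, all admissible initial bids and all $t\ge0$,
\[
\E\,\err(x(t))\le C\left(e^{-t/32}+\sqrt{\xi+\chi}+\chi\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}.

\subsection{Two-machine Games}

Some restriction on the game is needed for convergence to a prescribed equilibrium, since two users can already have three equilibria~\cite{flz}. We now examine the reserves and the order of moves. Consider $m\ge4$ users with unit budgets and two machines, with all weights equal to $1$ and a common reserve $\e$. Equal splitting is an equilibrium, with prices $p=P/2$ and shares $\eta=1/P\le1/m$. Let $\Lambda=\log_2\log_2(4p/\e)$.

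\head{Recovery from a collapsed price.}
Start with all bids on machine $2$. As long as $Y_1\le P/4$, the moving user faces $y_2\ge3P/4-1\ge P/2$. If he bids on machine $1$, the new prices satisfy
\[
\frac{y_1}{(Y_1^+)^2}\ge\frac{y_2}{(Y_2^+)^2}\ge\frac1{2P},
\]
so $(Y_1^+)^2\le2PY_1$. This also holds if he does not bid there. Hence one step raises $f=Y_1/(2P)$ at most to $\sqrt f$. Initially $f=2^{-2^\Lambda}$, so more than $\Lambda-2$ steps pass before $f>1/8$.

\head{A fixed order.}
Let the users move in the order $1,\dots,m$ in every round. Put $d_i=x_{i1}-\frac12$ and $u=\sum_id_i$. User $i$ faces the totals $M\pm s$, where $M=(P-1)/2$ and $s=u-d_i$. If $|s|\le\frac12$, his best response equalizes the two marginal utilities, and the new value of $u$ is
\begin{equation}\label{eq:two}
u^+=\frac{Ps}{2\left(M+\sqrt{M^2-s^2}\right)}=\gamma s+O\!\left(\frac{|s|^3}{m^2}\right),
\qquad \gamma=\frac{P}{2(P-1)}\in\left(\tfrac12,\tfrac23\right].
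\end{equation}

Ignore the cubic term for now. The step then minimizes $\|d\|^2=(1-\gamma)u^2+\gamma\sum_id_i^2$ over $d_i$. It is an orthogonal projection in this norm, and it lowers $\|d\|^2$ by the square of the change in $d_i$. So the linear map $T$ of one round is non-expansive, and
\begin{equation}\label{eq:drop}
\|T^td\|^2-\|T^{t+1}d\|^2\le2\|T^{t+1}d-T^td\|^2\le2\|Td-d\|^2 .
\end{equation}

Take $d_i=\sin(2\pi i/m)$, and let $u_i$ be the value of $u$ after user $i$'s first move. Then $u_0=0$ and $u_i=\gamma(u_{i-1}-d_i)$. The changes $f_i=u_i-u_{i-1}=(Td-d)_i$ satisfy $f_i=\gamma(f_{i-1}-d_i+d_{i-1})$ with $f_0=d_0=0$. Therefore $|f_i|\le4\pi/m$. Since $d_m=0$, we also have $|\sum_if_i|=|u_m|\le2|f_m|$. Thus $\|Td-d\|^2=O(1/m)$, while $\|d\|^2\ge m/4$. By~\eqref{eq:drop}, there is an absolute $c>0$ with $\|T^td\|\ge\|d\|/2$ for all $t\le cm^2$.

Finally, scale $d$ so that $\|d\|=1/m$, and restore the cubic term. While the true state has norm at most $2/m$, we have $s=O(1/m)$, so each step differs from the linear one by $O(m^{-5})$. As linear steps are non-expansive, these differences add up to $O(m^{-2})$ over $cm^3$ steps. For large $m$ the true norm therefore stays between $1/(3m)$ and $2/m$. The $\ell_1$ distance of the bids from equilibrium is $2\sum_i|d_i|\ge2\|d\|$. We have proved the following.

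\begin{theorem}\label{thm:lower}
In the two-machine game above:
\begin{enumerate}
\item There are initial bids from which, in every order of moves, one price stays at most half its equilibrium value for at least $\eta(\Lambda-2)$ rounds.
\item For large $m$, there are initial bids from which the fixed order keeps the bids at $\ell_1$ distance at least $1/(2m)$ from equilibrium for $\Omega(m^2)$ rounds.
\end{enumerate}
\end{theorem}

By the first part, a universal rate requires a bound on $\eta\Lambda$, so condition (b) is optimal up to its constant. In the second part take $\e=1$. Both machines are then competitive, and random order passes the same accuracy in expectation after $O(\log m)$ rounds.

\section{Random Preferences}\label{sec:random}

The simulations of~\cite{flz} use two distributions of weights. In the \emph{uniform} model, the $w_{ij}$ are independent and uniform on $[0,1]$. In the \emph{correlated} model, every user and every machine has an independent uniform profile in $[0,1]^3$, and $w_{ij}$ is the inner product of the two profiles. Each user's weights are then scaled to sum to $1$, which affects neither the dynamics nor the equilibria.

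We use the three performance measures of~\cite{flz}. \emph{Efficiency} is the total utility divided by its maximum over all allocations. \emph{Utility uniformity} is the smallest utility divided by the largest. \emph{Envy-freeness} is the smallest ratio of a user's value for his own bundle to his value for another user's bundle.

\begin{theorem}\label{thm:random}
Let $m,n\to\infty$, each bounded by a fixed polynomial in the other. Let all budgets be $1$, and let all machines have the same reserve $\e$, where $2^{-m}\le\e\le m/n$. With probability tending to $1$:
\begin{enumerate}
\item In both models, every equilibrium share is $O(\min(m,n)^{-1/4})$ and every machine is competitive. Hence Theorems~\ref{thm:main} and~\ref{thm:finite} apply with $\chi=0$.
\item In the uniform model with $\e=o(m/n)$, the efficiency, utility uniformity and envy-freeness of the equilibrium are all at least $1-o(1)$.
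\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:random}. In the setting of the second part, the expected efficiency after $t$ rounds is therefore $1-O(e^{-t/32})-o(1)$. The same holds with a parallelism bound $k$, if $\delta=mk/n\to\infty$ and the reserve is $1/k$.

\section{Related Work}\label{sec:related}

The fixed budget game is a version of the trading post game of Shapley and Shubik~\cite{ss}. One line of work studies the quality of its equilibria. Feldman et al.~\cite{flz} and Zhang~\cite{zhang05} bound efficiency and envy. Br\^anzei, Gkatzelis and Mehta~\cite{bgm} bound Nash social welfare. Cole and Tao~\cite{ct} show that related market games become nearly efficient as they grow. These results do not say how an equilibrium is reached.

A second line studies dynamics that lead to the price-taking market equilibrium. Proportional response converges for linear utilities~\cite{zhang11}, with objective error $O(\log(mn)/t)$ after $t$ rounds~\cite{bdx}. It prescribes an update rule that is not a best response, and its limit is in general not a Nash equilibrium.

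The closest work concerns best responses. Caballero et al.~\cite{cab} prove convergence in this mechanism for $\alpha$-fair utilities with $1\le\alpha\le2$; linear utilities are the case $\alpha=0$. Ghosh~\cite{ghosh} gives an extensive analysis of the continuous-time dynamics, in which all users drift toward their best responses. For linear utilities he proves convergence with two users and two machines, and under assumptions such as similar values or small budgets. He also shows that convergence can fail in general. For $\alpha\ge1$ he proves convergence under a bound of $3/4$ on equilibrium shares, a hypothesis of the same kind as ours. As he points out, convergence in continuous time does not imply convergence when players take turns.

Ghosh and Goldberg~\cite{gg} study discrete best responses in a single lottery contest without budgets. They prove convergence for identical players and exhibit cycles for non-identical ones. The doubly logarithmic recovery from tiny bids already appears in their analysis. Here budgets couple the machines, so one collapsed price disturbs the others while it recovers.

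Our method borrows from randomized coordinate descent~\cite{nesterov,sdca}, where the update of a random coordinate is compared with a move toward the optimum. Our users do not minimize a common function, so we make this comparison through their optimality conditions. The second part of Theorem~\ref{thm:lower} adapts the quadratic on which Sun and Ye~\cite{sy} separate cyclic from randomized coordinate descent.

\section{Conclusions}\label{sec:concl}

In a competitive cluster, selfish users who move in random order find the equilibrium at a rate that does not deteriorate as the cluster grows. For a system designer, the analysis suggests randomizing the times at which agents re-bid and keeping a small reserve on every machine.

We have not optimized the constants. They account for the independence of size seen in~\cite{flz}, but not for the figure of five iterations. The largest share that still guarantees a universal rate is unknown, and so is whether a fixed order always converges in competitive markets. Theorem~\ref{thm:finite} is informative only for large $\delta$, and leaves open the range $1\le\delta\le2$ in which the simulations of~\cite{flz} oscillate.

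\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\head{Responses.}
Fix the current bids $x$, and let $x_i^+$ be the bids that user $i$ would place if chosen. To cover Theorem~\ref{thm:finite} as well, we assume only that all his positive bids have the same marginal utility $\lambda_i^+>0$. Write $a_+=\max(a,0)$, and define
\[
\mu_i=\frac{\lambda_i}{\lambda_i^+},\qquad
c_{ij}=\frac{(1-\rho_{ij})(y_{ij}+x_{ij}^+)^2}{p_j\,y_{ij}},\qquad
\psi(c)=\min(c-1,30).
\]
By~\eqref{eq:kkt}, his new marginal utility on machine $j$ is $(1-\sigma_{ij})\lambda_i/c_{ij}$. Hence
\begin{equation}\label{eq:c}
x_{ij}^+>0\ \Longrightarrow\ c_{ij}=(1-\sigma_{ij})\mu_i .
\end{equation}
The \emph{defect} of the response is
\[
\Delta_i=\sum_jx_{ij}^*\bigl(\psi(\mu_i)-\psi(c_{ij})\bigr)_+ .
\]
At a best response no marginal utility exceeds $\lambda_i^+$. Then $c_{ij}\ge\mu_i$ whenever $x_{ij}^*>0$, and so $\Delta_i=0$.

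For a function $F$ of the bids, let $\cL F=\sum_i[F(x_i^+,x_{-i})-F(x)]$. The expected change of $F$ in one step is $\cL F/m$.

\head{Notation on one machine.}
When we work on one machine $j$, we drop the index $j$ and measure all bids and prices in units of $p_j$. Put
\[
d_i=x_i-\rho_i,\qquad u=\sum_id_i=Y-1,\qquad s_i=u-d_i,\qquad z_i=x_i^+-\rho_i\ge-\rho_i .
\]
Then $y_i=1-\rho_i+s_i$. The price after user $i$'s move is $Y_i^+=y_i+x_i^+$, and
\[
c_i=(1-\rho_i)(Y_i^+)^2/y_i\ \ge\ (1-\rho_i)Y_i^+ .
\]
Let
\[
R_i=\psi(\mu_i)z_i+\rho_i\bigl(\psi(\mu_i)-\psi(c_i)\bigr)_+ .
\]
We use two facts about this quantity:
\begin{equation}\label{eq:R}
\psi(c_i)z_i\le R_i,\qquad\qquad \sum_jp_jR_{ij}=\Delta_i .
\end{equation}
The first is immediate if $x_i^+=0$, since then $z_i=-\rho_i$. If $x_i^+>0$, then by~\eqref{eq:c} either $c_i=\mu_i$, or else $\rho_i=0$, $z_i>0$ and $c_i\le\mu_i$. The second holds because the budget constraint gives $\sum_jp_jz_{ij}=0$.

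We also note that for every $a>0$,
\begin{equation}\label{eq:hinge}
\sum_i\bigl[(a-y_i)_+-(a-Y)_+\bigr]\le2a .
\end{equation}
Indeed, each term is at most $\min(x_i,a)$. This suffices if $Y\le2a$. If $Y>2a$, at most one user has $y_i<a$.

\head{The potential.}
On a competitive machine we have $\rho_i\le\eta\le1/8$. Define
\[
N=\Bigl(u^2+2\sum_id_i^2\Bigr)^{1/2},\qquad
V=\begin{cases}N^2/2&\text{if }N\le16,\\ 16N-128&\text{if }N>16,\end{cases}
\qquad \theta=\min(1,16/N).
\]
As a function of $N^2$, $V$ is increasing and concave, with derivative $\theta/2$. Also $N$ is a norm of the vector $d$, in which unit vectors have length $\sqrt3$. So changing one bid by $z$ changes $V$ by at most $16\sqrt3\,|z|\le28|z|$. The positive $d_i$ sum to at most $u+1$, and the squares of the negative ones sum to at most $1/8$. Thus $N^2\le u^2+2(u+1)^2+\frac14$. As $u\ge-1$, in every state of the machine
\begin{equation}\label{eq:far}
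N>16\ \Longrightarrow\ u>8 .
\end{equation}

Next let $\kappa=0$ if condition (a) holds, and $\kappa=32\eta$ otherwise. In both cases $\kappa\Lambda\le0.0032$. Define
\[
\ell(Y)=\log_2\max\Bigl(1,\log_2\frac1{4Y}\Bigr),\qquad
B(Y)=\kappa\,\ell(Y)+\frac1{32}\Bigl(\frac18-Y\Bigr)_+ .
\]
Both functions are non-increasing and vanish for $Y\ge1/8$. Moreover $\ell(Y)\le\Lambda$ whenever $Y$ is at least the reserve. The potential is $\Psi=\sum_jp_j\Psi_j$, where
\[
\Psi_j=\begin{cases}V+B(Y)+\frac1{32}\sum_i\sigma_ix_i&\text{if $j$ is competitive},\\ (1-Y)_+&\text{otherwise.}\end{cases}
\]
Since $V\le28\sum_i|d_i|\le28(Y+1)$, we have $\Psi_j\le29(Y+1)$. Therefore $0\le\Psi\le58P$ always.

Lemmas~\ref{lem:alg}--\ref{lem:reset} concern one competitive machine. Let $V_i^\circ$, $N_i^\circ$, $\theta_i^\circ$ be the values of $V$, $N$, $\theta$ when $x_i$ is replaced by $\rho_i$. Let $V_i^+$ be the value of $V$ when $x_i$ is replaced by $x_i^+$. In the first three lemmas we fix the user and drop $i$ as well. Changing his bid from $\rho$ to $x^+$ adds $2q$ to $N^2$, where $q=sz+\frac32z^2$. By concavity,
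\begin{equation}\label{eq:conc}
V^+-V^\circ\le\theta^\circ q .
\end{equation}
By~\eqref{eq:far}, $\theta^\circ=1$ unless $s>8$.

\begin{lemma}\label{lem:alg}
If $y\ge\rho^2$ or $z\ge0$, then $q\le(c-1)z+\frac12\rho s^2$.
\end{lemma}

\begin{proof}
Substitute $y=1-\rho+s$ and $x^+=\rho+z$ into $c=(1-\rho)\bigl(y+2x^++(x^+)^2/y\bigr)$. This gives
\[
c-1=(1-\rho)(s+2z)-\frac{\rho^2s}{y}+\frac{(1-\rho)(2\rho+z)z}{y}.
\]
Using $\rho\le1/8$ and $2\rho+z\ge\rho$, we obtain
\begin{align*}
q-(c-1)z&=\rho sz-\bigl(\tfrac12-2\rho\bigr)z^2+\frac{\rho^2sz-(1-\rho)(2\rho+z)z^2}{y}\\
&\le\bigl(\rho sz-\tfrac14z^2\bigr)+\frac\rho y\bigl(\rho sz-\tfrac78z^2\bigr).
\end{align*}
The two brackets are at most $\rho^2s^2$ and $\frac27\rho^2s^2$. If $y\ge\rho^2$, the total is at most $(\frac18+\frac27)\rho s^2\le\frac12\rho s^2$. If $y<\rho^2$ and $z\ge0$, then $s<0$ and both brackets are non-positive.
\end{proof}

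Let $h(s)=\min(s^2,16|s|)$.

\begin{lemma}\label{lem:rebid}
$V^+-V^\circ+\kappa\bigl(\ell(Y^+)-\ell(y)\bigr)\le\psi(c)z+\frac12\rho\,h(s)$.
\end{lemma}

\begin{proof}
The term with $\ell$ is never positive, and we need it only in the last case.

\emph{Case 1: $z\ge0$ and $c\ge29$.} Here $V^+-V^\circ\le28z\le\psi(c)z$.

\emph{Case 2: $z\ge0$ and $c<29$.} By~\eqref{eq:conc} and Lemma~\ref{lem:alg},
\[
V^+-V^\circ\le\theta^\circ\psi(c)z+\tfrac12\rho\,\theta^\circ s^2 .
\]
Since $N^\circ\ge|s|$, we have $\theta^\circ s^2\le h(s)$. If $\theta^\circ<1$, then $s>8$ and so $c>1$. Thus $\theta^\circ\psi(c)z\le\psi(c)z$ in any event.

\emph{Case 3: $z<0$ and $s>8$.} As $|z|\le\rho\le1/8$, we have $q<0$ and $V^+\le V^\circ$. The right-hand side of the lemma is at least $-30\rho+32\rho\ge0$.

\emph{Case 4: $z<0$, $s\le8$ and $y\ge\rho^2$.} Here $\theta^\circ=1$, $h(s)=s^2$ and $(c-1)z\le\psi(c)z$. Apply~\eqref{eq:conc} and Lemma~\ref{lem:alg}.

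\emph{Case 5: $z<0$ and $y<\rho^2$.} Since $y$ is at least the reserve, condition (a) fails, so $\kappa=32\eta$. We have $s<0$, $\frac{55}{64}\le|s|\le1-\rho$ and $\theta^\circ=1$. Hence
\[
V^+-V^\circ-\psi(c)z\le|z|\bigl(|s|+\tfrac32|z|+\psi(c)\bigr)\le\rho\bigl(\tfrac{17}{16}+\psi(c)\bigr).
\]
If $c<1/4$, this is at most $\frac5{16}\rho\le\frac12\rho s^2$. If $c\ge1/4$, it is at most $32\rho\le\kappa$. In that event $(Y^+)^2\ge y/4$, that is, $4Y^+\ge\sqrt{4y}$. As $y<1/64$, it follows that $\ell(Y^+)\le\ell(y)-1$, which pays for $\kappa$.
\end{proof}

\begin{lemma}\label{lem:waste}
$V^+-V^\circ+B(Y^+)-B(y)+\frac1{32}\sigma x^+\le R+\frac12\rho\,h(s)$.
\end{lemma}

\begin{proof}
If $\sigma x^+=0$, this follows from Lemma~\ref{lem:rebid} and~\eqref{eq:R}. Otherwise $\rho=0$, $z=x^+>0$, $c=(1-\sigma)\mu$ and $R=\psi(\mu)z\ge\psi(c)z$. We must pay for the additional term $\sigma z/32$.

If $c<1/8$, then $Y^+\le c<1/8$, so the second term of $B$ falls by $z/32$. If $1/8\le c\le30$, then $\psi(\mu)-\psi(c)\ge\min(\sigma\mu,1)\ge\sigma/8$. In both cases Lemma~\ref{lem:rebid} gives the claim. If $c>30$, then $V^+-V^\circ\le28z\le R-z$.
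\end{proof}

\begin{lemma}\label{lem:reset}
$\displaystyle\sum_i\Bigl[V_i^\circ-V+B(y_i)-B(Y)+\tfrac12\rho_ih(s_i)\Bigr]\le-\frac{V+B(Y)}{16}$.
\end{lemma}

\begin{proof}
Let $\Gamma=u^2+\frac12\sum_id_i^2=\frac34u^2+\frac14N^2$. We have $(N_i^\circ)^2-N^2=-2ud_i-d_i^2$, and these differences sum to $-2\Gamma$. By concavity,
\[
\sum_i(V_i^\circ-V)\le-\theta\Gamma .
\]

Next we show that $\sum_i\rho_ih(s_i)\le\frac54\theta\Gamma$. If $N\le16$, this follows from $s_i^2\le\frac54u^2+5d_i^2$, together with $\sum_i\rho_i\le1$ and $\rho_i\le1/8$. If $N>16$, then $u>8$ and $-1\le s_i\le u+\frac18$, so the sum is at most $\frac{65}4u$. On the other hand, $\Gamma\ge\frac{\sqrt3}2uN$ gives $\frac54\theta\Gamma\ge10\sqrt3\,u>\frac{65}4u$.

Also $V\le\theta N^2\le4\theta\Gamma$. Since $-1+\frac58+\frac14=-\frac18$, it remains to prove
\begin{equation}\label{eq:Bcost}
\sum_i\bigl[B(y_i)-B(Y)\bigr]+\frac{B(Y)}{16}\le\frac{\theta\Gamma}8 .
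\end{equation}
The left-hand side vanishes unless some $y_i<1/8$. In that case $s_i<-3/4$, and $s_i^2\le3\Gamma$ gives $\Gamma\ge3/16$. If $\theta<1$, we saw that $\theta\Gamma\ge8\sqrt3\,u>1$. Either way, the right-hand side is at least $3/128>0.023$.

At most one user has $x_i>Y/2$, and for him $\ell(y_i)-\ell(Y)\le\Lambda$. Every other user has
\[
\ell(y_i)-\ell(Y)\le\frac{\log_2(Y/y_i)}{\ln2}\le\frac{3x_i}{Y}.
\]
Together with~\eqref{eq:hinge}, this bounds the left-hand side of~\eqref{eq:Bcost} by
\[
\kappa\Bigl(\Lambda+3+\frac\Lambda{16}\Bigr)+\frac1{32}\Bigl(\frac14+\frac1{128}\Bigr)\le0.013+0.009<0.023 .\qedhere
\]
\end{proof}

We can now bound the drift of the whole potential.

\begin{lemma}\label{lem:drift}
$\cL\Psi\le-\Psi/16+33\chi P+\sum_i\Delta_i$.
\end{lemma}

\begin{proof}
On a competitive machine, the move of user $i$ changes $\Psi_j$ by
\[
\Bigl[V_i^+-V_i^\circ+B(Y_i^+)-B(y_i)+\tfrac1{32}\sigma_ix_i^+\Bigr]
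+\Bigl[V_i^\circ-V+B(y_i)-B(Y)\Bigr]-\tfrac1{32}\sigma_ix_i .
\]
By Lemmas~\ref{lem:waste} and~\ref{lem:reset}, $\cL\Psi_j\le-\Psi_j/16+\sum_iR_i$.

On any other machine, we claim that every user satisfies
\[
(1-Y^+)_+-(1-y)_+-\psi(c)z\le\frac{30\rho}{1-\rho}.
\]
The difference of the first two terms is non-positive. So the claim is clear if $z\le0$, and also if $z>0$ and $c\ge1$. If $z>0$ and $Y^+\le1$, that difference is $-x^+\le-z$, while $-\psi(c)z\le z$. If $z>0$ and $c<1<Y^+$, then $c\ge(1-\rho)Y^+$ gives both $1-c\le\rho$ and $z\le Y^+\le1/(1-\rho)$. This proves the claim. With~\eqref{eq:R}, \eqref{eq:hinge} and $\Psi_j\le1$, it yields
\[
\cL\Psi_j\le-\frac{\Psi_j}{16}+\sum_iR_i+\frac{33}{1-\eta_j}.
\]
Now multiply by $p_j$, sum over all machines, and use the second part of~\eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:err}
Let $S$ be the sum of $p_jN_j$ over the competitive machines. Then $S\le3\sqrt{P\Psi}$ and $\err(x)\le300\sqrt{\Psi/P}+6\chi$.
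\end{lemma}

\begin{proof}
We have $N\le\sqrt{2V}+V/8$. By the Cauchy--Schwarz inequality and $\Psi\le58P$,
\[
S\le\sqrt{2P\Psi}+\Psi/8\le3\sqrt{P\Psi}.
\]

In the original units, the competitive machines contribute at most $S$ to $\sum_j|Y_j-p_j|$. Since $\sum_jY_j=\sum_jp_j$, the sum of $Y_j+p_j$ over the other machines is at most $S+2\chi P$. So $\sum_j|Y_j-p_j|\le2S+2\chi P$.

For the utilities, $U_i^*\ge\lambda_iX_i$ gives $X_i|U_i/U_i^*-1|\le|U_i-U_i^*|/\lambda_i$. By~\eqref{eq:kkt} and the budget constraint, $(U_i-U_i^*)/\lambda_i=\sum_jp_jT_{ij}$. Here, in the units of one machine and with $r_i=x_i/Y$,
\[
T_i=\frac{1-\sigma_i}{1-\rho_i}(r_i-\rho_i)-d_i
=\frac{\rho_i-\sigma_i}{1-\rho_i}\,d_i-\frac{1-\sigma_i}{1-\rho_i}\,r_iu .
\]
On a competitive machine, the second form and $\sigma_i\rho_i=0$ give
\[
\sum_i|T_i|\le\tfrac87\sum_i\bigl(\rho_i|d_i|+r_i|u|\bigr)+\sum_i\sigma_ix_i\le3N+32\Psi_j .
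\]
On any other machine, the first form gives $\sum_i|T_i|\le2/(1-\eta)+Y+1$. Altogether $P\,\err(x)\le6S+32\Psi+6\chi P$, and the claim follows from $\Psi\le58P$.
\end{proof}

For best responses every $\Delta_i$ is zero. By Lemma~\ref{lem:drift}, the conditional expectation of $\Psi$ after one step is at most $(1-\frac1{16m})\Psi+33\chi P/m$. Therefore
\[
\E\,\Psi(x(t))\le\bigl(58e^{-t/16}+528\chi\bigr)P .
\]
Lemma~\ref{lem:err} and Jensen's inequality give the first bound of the theorem.

If $\chi=0$, then $\sum_{i,j}|x_{ij}-x_{ij}^*|\le\sqrt m\,S$, which gives the second bound. These expected distances are summable over the steps, so the bids converge almost surely. Finally, the dynamics started at an equilibrium never moves, so every equilibrium equals $x^*$.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We use the original units. Consider a local response of user $i$ with machine set $A$, and write $r_{ij}^+=x_{ij}^+/(y_{ij}+x_{ij}^+)$. The set $A$ contains a machine of positive weight, since otherwise an exchange would help. So all positive bids have a common marginal utility $\lambda_i^+>0$, and Lemma~\ref{lem:drift} applies. We bound the defect.

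At least $k_i/2$ machines of $A$ carry a bid of at most $2X_i/k_i\le2b$. Among them choose $l$ with the smallest share, so that
\[
X_ir_{il}^+\le2b\sum_jr_{ij}^+ .
\]
For every $j\notin A$ we have
\begin{equation}\label{eq:swap}
\frac{w_{ij}}{y_{ij}+x_{il}^+}\le\frac{\lambda_i^+}{1-r_{il}^+}.
\end{equation}
If $x_{il}^+>0$, the right-hand side equals $w_{il}/(y_{il}+x_{il}^+)$, and~\eqref{eq:swap} says that moving this bid to $j$ does not help. If $x_{il}^+=0$, the same bids remain feasible, and hence optimal, after exchanging $l$ for $j$. Then~\eqref{eq:swap} is the optimality condition on the new set.

Let $x_{ij}^*>0$. If $j\in A$, then $c_{ij}\ge\mu_i$. If $j\notin A$, then $c_{ij}=(1-\rho_{ij})y_{ij}/p_j$, and~\eqref{eq:kkt} and~\eqref{eq:swap} give $\mu_i(1-r_{il}^+)\le c_{ij}+2b/p_j$. Since $\psi(c)+1=\min(c,31)$, it follows that
\[
\psi(\mu_i)-\psi(c_{ij})\le31r_{il}^++2b/p_j .
\]
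Multiplying by $x_{ij}^*$ and summing, we obtain
\begin{equation}\label{eq:defect}
\sum_i\Delta_i\le62b\sum_{i,j}r_{ij}^++2bn .
\end{equation}

A user can win a large share only by raising a price by a large factor, and we use this to pay for the defect. Let
\[
H=\sum_j\ln\frac{P}{nY_j},\qquad H_0=\sum_j\ln\frac{P}{n\e_j}.
\]
Then $0\le H\le H_0$, where the first inequality holds by concavity of the logarithm. On each machine at most one user has $x_{ij}>Y_j/2$, and all others have $\ln(Y_j/y_{ij})\le2x_{ij}/Y_j$. Hence
\[
\cL H=\sum_{i,j}\Bigl[\ln\frac{Y_j}{y_{ij}}+\ln(1-r_{ij}^+)\Bigr]
\le\sum_j\Bigl(2+\ln\frac{Y_j}{\e_j}\Bigr)-\sum_{i,j}r_{ij}^+
=2n+H_0-H-\sum_{i,j}r_{ij}^+ .
\]
Put $\Psi'=\Psi+62bH$, and note that $b(n+H_0)=\xi P$. Lemma~\ref{lem:drift} and~\eqref{eq:defect} give
\[
\cL\Psi'\le-\Psi'/16+(33\chi+126\xi)P .
\]
This holds for every choice of local responses, and initially $\Psi'\le(58+62\xi)P$. So $\E\,\Psi(x(t))\le\E\,\Psi'(x(t))=O(e^{-t/16}+\chi+\xi)P$. Lemma~\ref{lem:err} and Jensen's inequality finish the proof.\qed

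\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Let $\tau=\min(m,n)^{-1/4}$. We have $P\le2m$ and $\Lambda_j=O(\log m)$. So if all shares are $O(\tau)$, condition (b) holds for large $m$. Consider any equilibrium and put $a_i=1/\lambda_i$. By~\eqref{eq:kkt},
\begin{equation}\label{eq:share}
\rho_{ij}=\Bigl(1-\frac{p_j}{a_iw_{ij}}\Bigr)_+ .
\end{equation}

\head{Uniform preferences.}
We use the unscaled weights in $[0,1]$, so user $i$ bids only where $p_j<a_i$. Say that $i$ \emph{likes} $j$ if $w_{ij}\ge1-\tau$. By Chernoff bounds, the following hold with probability tending to $1$.
\begin{enumerate}
\item[(i)] Each user likes at least $\tau n/2$ machines, and each machine is liked by at least $\tau m/2$ users.
\item[(ii)] For every set $I$ of at least $\tau m/8$ users and every set $J$ of at least $\tau n/16$ machines, some machine of $J$ is liked by at least $\tau|I|/2\ge1/\tau$ users of $I$.
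\end{enumerate}
In (ii), a given pair of sets fails with probability $e^{-\Omega(\tau^3mn)}$. There are at most $2^{m+n}$ pairs, and $m+n=o(\tau^3mn)$.

We use the following observation twice. If a machine is liked by at least $1/\tau$ users with $a_i\ge a'$, then one of them has a share of at most $\tau$, so by~\eqref{eq:share} its price is at least $(1-\tau)^2a'$.

Let $a$ be the $\lceil\tau m/8\rceil$-th largest of the $a_i$. By (ii) and the observation, fewer than $\tau n/16$ machines have a price below $(1-\tau)^2a$. They are the cheapest machines, so their prices total at most $\tau P/16\le\tau m/8$. A user with $a_i<(1-\tau)^2a$ spends his whole budget on them, so there are at most $\tau m/8$ such users. By (i) and the observation,
\[
p_j\ge(1-\tau)^4a\quad\text{for all }j .
\]

The machines with $p_j\ge a$ receive bids from at most $\tau m/8$ users. They are the machines with the largest total bids, so they number at most $\tau n/8$. The other machines receive at least $m/2$ in bids, so $a\ge m/(2n)$. Suppose some user had $a_i>a/(1-\tau)^2$. By~\eqref{eq:share}, he would hold at least $\tau$ of every machine that he likes and whose price is below $a$. There are at least $3\tau n/8$ of these, so he would spend $\Omega(\tau^2m)>1$, which is impossible.

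Thus $p_j/a_i\ge(1-\tau)^6$ for all $i$ and $j$. By~\eqref{eq:share}, all shares are at most $6\tau$, and users bid only where $w_{ij}\ge1-6\tau$.

The largest price is below $\max_ia_i$, so all prices are $(1\pm O(\tau))P/n$. If $\e=o(m/n)$, each user's shares therefore sum to $(1\pm o(1))n/m$. His own bundle is worth $(1\pm o(1))n/m$ to him, and any other user's bundle is worth at most $(1+o(1))n/m$. The optimal total utility is at most $n$. With probability tending to $1$, all the sums $\sum_jw_{ij}$ are $(1\pm o(1))n/2$, so scaling changes these ratios by a factor $1\pm o(1)$. This proves the second part.

\head{Correlated preferences.}
Scale the profile $\pi_i$ of each user so that its coordinates sum to $1$. Let $q_j$ be the profile of machine $j$, with coordinate sum $|q_j|$. Then $w_{ij}=\pi_i\cdot q_j\le\min(1,|q_j|)$.

Call a user \emph{central} if all coordinates of $\pi_i$ are at least $1/4$. Call a machine \emph{strong} if all coordinates of $q_j$ are at least $1/2$. Call two users \emph{neighbors} if their scaled profiles differ by at most $\tau$ in every coordinate. The density of $\pi_i$ on the simplex is bounded below. So with probability tending to $1$, there are $\Omega(m)$ central users and at least $n/10$ strong machines, and every user has $\Omega(\tau^2m)\ge1/\tau$ neighbors.

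For any two users $i$ and $l$, equality of budgets gives a machine $h$ on which $l$ bids a positive amount, and at least as much as $i$. By~\eqref{eq:share},
\begin{equation}\label{eq:twin}
a_lw_{lh}\ge a_iw_{ih}.
\end{equation}

Let $a$ be the smallest $a_i$ of a central user. A central user has $w_{ij}\ge|q_j|/4$ for all $j$, so~\eqref{eq:twin} shows that he has $a_i\le4a$. The central users therefore spend $\Omega(m)$ on machines priced below $4a$, and $a=\Omega(m/n)$. On each machine some central user has a share of at most $1/2$. Hence
\[
p_j\ge a|q_j|/8=\Omega(|q_j|\,m/n)\quad\text{for all }j .
\]

Since $P\le2m$, at least $n/20$ strong machines have a price of at most $40m/n$. A user with $a_i\ge160m/n$ would hold at least half of each of them, and would spend $\Omega(m)>1$. So $a_i<160m/n$ for all users.

It follows that whenever a user $i$ bids on a machine $j$, we have $w_{ij}>p_j/a_i=\Omega(|q_j|)$. The weight of any neighbor on $j$ differs from $w_{ij}$ by at most $\tau|q_j|$, so it equals $(1\pm O(\tau))w_{ij}$.

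Now let $i$ bid on $j$, and let $l$ be a neighbor of $i$. Applying the preceding fact to $l$ and the machine $h$ in~\eqref{eq:twin} gives $a_l\ge(1-O(\tau))a_i$. Applying it to $i$ and $j$ then gives $\rho_{lj}\ge\rho_{ij}-O(\tau)$, by~\eqref{eq:share}. Some neighbor has $\rho_{lj}\le\tau$, and so $\rho_{ij}=O(\tau)$.\qed

\end{document}
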